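# Choosing the Potential in Relaxed Wasserstein: Limit Laws and Cramér–Rao Efficiency in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relaxed Wasserstein (RW) divergence is the optimal transport cost built on the Bregman divergence of a convex potential $\phi$. Guo, Hong, Lin and Yang proposed it as a loss for GANs and asked how $\phi$ should be selected. We study this question for smooth parametric models on a convex body. We prove that the minimum RW estimator is asymptotically normal at rate $\sqrt n$ in every dimension, after a deterministic shift. This includes the minimum Wasserstein-$L^2$ estimator, whose shift can have order $n^{-2/d}$.

We then show that the potential controls both the shift and the covariance. A suitable sequence of potentials removes the shift. The covariance equals the Cramér–Rao bound exactly when the scores span an invariant subspace of an elliptic operator determined by $\phi$. For natural exponential families, such a potential always exists and is essentially unique. It has no shift in any dimension, and its RW gradient equals the gradient of the negative log-likelihood on every minibatch.

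## 1 Introduction

**Minimum distance estimation.** A GAN with a transport loss and an optimal critic selects the model distribution closest to the empirical distribution [2]. Such estimators are consistent under weak conditions [3, 6]. Their limit laws are known on the real line [6], and in higher dimensions when the distance is sliced [23] or smoothed [17]. Wasserstein analogues of the score and of the Cramér–Rao inequality are developed in [1, 15, 22, 24]. Gaussian limits for plug-in estimates of transport functionals appear in [21]. To our knowledge, no limit law valid in all dimensions was known for the unregularized estimator in a general smooth model.

The difficulty is that for $d\ge5$ the empirical loss has an error of order $n^{-2/d}$, which exceeds the parametric scale $n^{-1/2}$. The estimator can inherit this error, as observed for Gaussian models in [13]. Minibatch gradients of Wasserstein losses are also biased [4].

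**RWGANs.** Guo, Hong, Lin and Yang [18] replace the Euclidean cost by a Bregman divergence $D_\phi$. They study the domination, differentiability and duality of the resulting loss, and report experiments with the Kullback–Leibler (KL) cost. The geometry of this loss is studied in [19]. The selection of $\phi$ is left open in [18]. A later version of that paper offers guidance through the Bregman error of the maximum likelihood estimator (MLE). We analyze the RW estimator itself.

**Our work.** We address three questions.

- What is the limit law of the RW estimator?
- Can RW provably improve on the Wasserstein loss?
- Which potentials make RW as accurate as maximum likelihood?

Let $p$ be the true density and $s$ the score. Let $u$ solve

$$L_\phi u:=-\frac1p\operatorname{div}\big(p\,(\nabla^2\phi)^{-1}\nabla u\big)=s$$

with no flux through the boundary. Theorem 3.3 shows that, in every dimension,

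$$\sqrt n\,(\hat\theta_n-\theta_0-b_n)\Rightarrow N(0,\Sigma_\phi),\qquad \Sigma_\phi=G^{-1}\operatorname{Cov}(u)\,G^{-1},\quad G=\mathbb E[su^\top],$$

where $b_n$ is deterministic. For the Wasserstein-$L^2$ loss and $d\ge5$, the shift can destroy $\sqrt n$-consistency (Proposition 3.4). An arbitrarily small change of the potential, depending on $n$, restores it (Theorem 4.4).

We characterize equality in the Cramér–Rao bound in Theorem 4.1. For natural exponential families we find all efficient potentials (Theorem 4.2). They come from the moment measure problem [5, 9], and they make RWGAN training coincide with stochastic gradient ascent on the likelihood (Theorem 4.3).

The main tool is an $L^\kappa$ estimate for the linearized transport problem that holds for every configuration of sample points (Lemma 3.1). It bounds the influence of one observation on the gradient of the loss.

Several ingredients come from earlier work. Linearization by the Efron–Stein inequality was used for transport costs in [10]. Uniform Poincaré inequalities for semi-discrete transport appear in [11]. The passage from average to pointwise displacement follows the idea of [8]. The identity $L_\phi x=x-\mathbb Ex$ for the moment potential is Fathi's construction of a Stein kernel [12].

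**Open question.** Some models admit no efficient potential (Remark 2). Finding the smallest attainable covariance for such models remains open.

**Organization of the paper.** Section 2 fixes the setting. Section 3 proves the limit law. Section 4 treats the choice of the potential, and Section 5 concludes.

## 2 Background

### 2.1 Notations

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with closure $\mathcal X$. We write $\mu f=\int f\,d\mu$, and $T_\#\mu$ for the image of $\mu$ under $T$. The Wasserstein-$L^2$ distance of order two is $W_2$. Positive constants $C,c$ depend only on the model and the potential, apart from any subscripts.

The parameter set $\Theta\subset\mathbb R^k$ is compact and contains a closed ball $B$ centered at the true parameter $\theta_0=0$. We assume the following throughout.

- The true distribution $\mathbb P=\mathbb P_0$ has a density $p$ that is smooth and positive on $\mathcal X$.
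- We have $d\mathbb P_\theta=\rho_\theta\,d\mathbb P$, with $\rho$ positive and continuous on $\Theta\times\mathcal X$. Its first two $\theta$-derivatives are continuous on $B\times\mathcal X$.
- We have $\mathbb P_\theta\ne\mathbb P$ for $\theta\neq0$. The score $s=\nabla_\theta\rho_\theta|_{\theta=0}$ has invertible Fisher information $\mathcal I=\mathbb P(ss^\top)$.

The empirical distribution of $n$ independent observations $X_1,\dots,X_n$ from $\mathbb P$ is $\mathbb P_n$.

### 2.2 Relaxed Wasserstein Divergence

**Definition 2.1.** *A potential is a continuous convex function $\phi$ on $\mathcal X$ that is $C^2$ on $\Omega$ with positive definite Hessian. For $x\in\mathcal X$ and $x'\in\Omega$, put*

$$D_\phi(x,x')=\phi(x)-\phi(x')-\nabla\phi(x')\cdot(x-x').$$

*The RW loss is*

$$W(\mu,\theta)=W_{D_\phi}(\mu,\mathbb P_\theta)=\inf_{\pi\in\Pi(\mu,\mathbb P_\theta)}\int D_\phi\,d\pi,$$

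*where $\Pi$ denotes the set of couplings. An RW estimator is a measurable $\hat\theta_n$ with $W(\mathbb P_n,\hat\theta_n)\le\inf_\Theta W(\mathbb P_n,\cdot)+o_P(1/n)$.*

We define $D_u$ by the same formula for any differentiable, possibly vector-valued, function $u$.

Let $\psi(y)=\max_{x\in\mathcal X}\{x\cdot y-\phi(x)\}$ and $\mathcal Y=\nabla\phi(\Omega)$. The function $\psi$ is Lipschitz, and $\nabla\psi$ inverts $\nabla\phi$ on $\mathcal Y$. Put $\mathbb Q=(\nabla\phi)_\#\mathbb P$ and $r_\theta=\rho_\theta\circ\nabla\psi$. Since $D_\phi(x,\nabla\psi(y))=\phi(x)+\psi(y)-x\cdot y$, the decomposition in [18, Lemma 3.4] takes the form

$$W(\mu,\theta)=\mu\phi+\int\psi\,r_\theta\,d\mathbb Q-\sup_{\pi\in\Pi(\mu,r_\theta\mathbb Q)}\int x\cdot y\,d\pi.\tag{1}$$

By [14, Theorem 1], $\mathbb EW_2^2(\mathbb P_n,\mathbb P)=O(n^{-c})$ in every dimension, and

$$\mathbb EW_2^2(\mathbb P_n,\mathbb P)\le C_d\,(\mathbb P|x|^4)^{1/2}\,n^{-2/d}\qquad(d\ge5),\tag{2}$$

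where $C_d$ depends only on $d$. For $d\le3$, our assumptions give $\mathbb EW_2^2(\mathbb P_n,\mathbb P)=o(n^{-1/2})$. This follows from [16] for $d=2,3$, and from the Lipschitz continuity of the quantile function for $d=1$.

### 2.3 Moment Potentials

**Theorem 2.1** (Moment measures [5, 9]). *Let $\mu$ be a compactly supported distribution with mean zero that is not carried by a hyperplane. There is a Lipschitz convex function $\psi$, unique up to translation, such that*

$$(\nabla\psi)_\#(e^{-\psi}dy)=\mu.$$

*If $\mu$ has a smooth positive density on a convex body, then $\psi$ is smooth, $\nabla\psi$ is a diffeomorphism onto the interior of the body, and the conjugate $\psi^*$ is continuous on the body.*

**Definition 2.2.** *The moment potential of $\mu$ is $\phi_\mu=\psi^*$. For a nonzero mean, it is defined by translating $\mu$.*

The moment potential is unique up to an affine function, which does not affect $D_{\phi_\mu}$. For the uniform distribution on the probability simplex, $D_{\phi_\mu}$ is a multiple of the KL divergence.

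## 3 Limit Law of the RW Estimator

**Definition 3.1.** *A potential $\phi$ is admissible if the following hold.*

*(A1) $\mathcal Y$ is either $\mathbb R^d$ or a bounded Lipschitz domain. The density $q$ of $\mathbb Q$ has a Lipschitz logarithm on $\mathcal Y$, and $\mathbb Q$ satisfies Cheeger's inequality*

$$\mathbb Q|f-\mathbb Qf|\le C\,\mathbb Q|\nabla f|\qquad\text{for all Lipschitz }f.\tag{3}$$

*(A2) There is $u:\mathcal X\to\mathbb R^k$ with $\mathbb Pu=0$ and Lipschitz Jacobian $\nabla u$ such that*

$$\int\nabla u(\nabla\psi)\,\nabla f\,d\mathbb Q=\int s(\nabla\psi)\,f\,d\mathbb Q\qquad\text{for all Lipschitz }f.\tag{4}$$

*(A3) Either $\phi$ is strongly convex or $u$ is affine.*

*We then set $G=\mathbb P(su^\top)$.*

**Remark 1.** Equation (4) is the weak form of $L_\phi u=s$ with the no-flux condition. Inequality (3) is automatic when $\mathcal Y$ is bounded, and when $q$ is log-concave [7].

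Call $\phi$ *regular* if it is smooth with positive definite Hessian on a neighborhood of $\mathcal X$. If $\partial\Omega$ and $s$ are smooth, every regular potential is admissible, by elliptic regularity for the conormal problem. This covers $\phi=|x|^2/2$, which gives the Wasserstein-$L^2$ loss.

We record three elementary facts. First, (3) implies that $\mathbb Q$ has exponential tails. Integration by parts, together with the trace inequality when $\mathcal Y$ is bounded, gives

$$\int\operatorname{div}F\,d\mathbb Q\le C\int(f+|\nabla f|)\,d\mathbb Q\qquad\text{if }|F|\le f.\tag{5}$$

Here $F$ and $f$ are locally Lipschitz, and they and their derivatives grow at most polynomially.

Second, $\nabla\phi\in L^{2d}(\Omega)$, so $\phi$ is $\frac12$-Hölder by Morrey's inequality. Thus $D_\phi(x,x')\le C|x-x'|^{1/2}+|\nabla\phi(x')||x-x'|$, and

$$W(\mu,\theta)\le C\,W_2(\mu,\mathbb P_\theta)^{1/2}.\tag{6}$$

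Third, $D_\phi$ has a positive minimum on $\{x'\in K,\ |x-x'|\ge t\}$ for every compact $K\subset\Omega$ and $t>0$. Hence, uniformly over $\mu$, $\theta$ and $\pi\in\Pi(\mu,\mathbb P_\theta)$,

$$\int D_\phi\,d\pi\to0\quad\Longrightarrow\quad\int|x-x'|\,d\pi\to0.\tag{7}$$

### 3.1 An Estimate for Arbitrary Point Configurations

Let $x_1,\dots,x_N$ lie in a fixed ball, let $z\in\mathbb R^N$, and let $0<\varepsilon\le1$. Define

$$h(y)=\varepsilon\log\sum_ie^{(x_i\cdot y-z_i)/\varepsilon},\qquad\gamma_i(y)=e^{(x_i\cdot y-z_i-h(y))/\varepsilon},\qquad\langle v\rangle=\sum_i\gamma_iv_i.$$

On triples $(y,i,j)$, define a measure and two functions by

$$\nu(dy,i,j)=\frac{\gamma_i(y)\gamma_j(y)}{2\varepsilon}\,\mathbb Q(dy),\qquad[v]=v_i-v_j,\qquad\ell=|[x]|+\varepsilon.$$

Put $V(v)=\int|[v]|\,\ell\,d\nu$. Differentiation gives

$$\nabla h=\langle x\rangle,\qquad\nabla\langle v\rangle=\frac1{2\varepsilon}\sum_{i,j}\gamma_i\gamma_j[v][x],\qquad\text{so}\quad\mathbb Q|\nabla\langle v\rangle|\le V(v).\tag{8}$$

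Let $r$ be a probability density with respect to $\mathbb Q$ that lies between two fixed positive constants. Set

$$\mu_i=\int\gamma_ir\,d\mathbb Q,\qquad\|v\|_\kappa=\min_{a\in\mathbb R}\Big(\sum_i\mu_i|v_i-a|^\kappa\Big)^{1/\kappa}.$$

**Lemma 3.1** (Uniform elliptic estimate). *Assume (A1), and let $\kappa\ge2$ be even. The following hold with constants independent of $N$, the points, $z$ and $\varepsilon$.*

1. *We have $\|v\|_1\le CV(v)$ for all $v\in\mathbb R^N$, and $\int(1+|y|)^\kappa\ell^2\,d\nu\le C_\kappa$.*
2. *Suppose $e\in\mathbb R^N$ and $\omega=\omega(y,i,j)\ge0$ satisfy*
$$\Big|\int[e][v]\,r\,d\nu\Big|\le\int\omega\,|[v]|\,\ell\,d\nu\qquad\text{for all }v\in\mathbb R^N.$$
*Then $\|e\|_\kappa^\kappa\le C_\kappa\int\omega^\kappa\ell^2\,d\nu$.*

*Proof.* For 1., take $a=\mathbb Q\langle v\rangle$. Pointwise,

$$\langle|v-a|\rangle\le|\langle v\rangle-a|+\sum_{i,j}\gamma_i\gamma_j|[v]|.$$

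By (3) and (8), the first term has integral at most $CV(v)$. The second has integral $2\varepsilon\int|[v]|\,d\nu\le2V(v)$. This proves the first bound.

For the second bound, note that $\Delta h=(2\varepsilon)^{-1}\sum\gamma_i\gamma_j|[x]|^2$. Apply (5) to $F=(1+|y|)^\kappa\nabla h$, using that $\nabla h$ is bounded and $\ell^2\le2|[x]|^2+2\varepsilon^2$.

For 2., first let $f\in\mathbb R^N$ be nonnegative. By (8),

$$\operatorname{div}\langle fx\rangle=\frac1{2\varepsilon}\sum_{i,j}\gamma_i\gamma_j\Big(\frac{f_i+f_j}2|[x]|^2+[f]\,\frac{x_i+x_j}2\cdot[x]\Big).$$

Since $|\langle fx\rangle|\le C\langle f\rangle$, we may apply (5). Together with $\varepsilon^2\int(f_i+f_j)\,d\nu=\varepsilon\,\mathbb Q\langle f\rangle$, this gives

$$\int(f_i+f_j)\,\ell^2\,d\nu\le C\Big(\sum_i\mu_if_i+V(f)\Big).\tag{9}$$

Subtract a constant from $e$ so that zero is a median of $e$ for the weights $\mu_i$. Put $S=|e_i|+|e_j|$ and

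$$E=\int[e]^2S^{\kappa-2}\,d\nu,\qquad T=\int|[e]|\,S^{\kappa-1}\ell\,d\nu,\qquad M=\int S^\kappa\ell^2\,d\nu.$$

The vector $e|e|^{\kappa-1}$ also has median zero, so part 1 gives $\sum\mu_ie_i^\kappa\le C_\kappa T$. Then (9), with $f=e^\kappa$, gives $M\le C_\kappa T$. By Cauchy–Schwarz, $T^2\le EM$. Therefore

$$\sum_i\mu_ie_i^\kappa+M\le C_\kappa T\le C_\kappa E.\tag{10}$$

Now test the hypothesis with $v=e^{\kappa-1}$. The difference $[v]$ has the sign of $[e]$, and its size is comparable to $|[e]|S^{\kappa-2}$. Hölder's inequality yields

$$E\le C_\kappa\int\omega\,|[e]|\,S^{\kappa-2}\ell\,d\nu\le C_\kappa\,E^{1/2}M^{1/2-1/\kappa}\Big(\int\omega^\kappa\ell^2\,d\nu\Big)^{1/\kappa}.$$

Since $M\le C_\kappa E$, we obtain $E\le C_\kappa\int\omega^\kappa\ell^2\,d\nu$. Now use (10). $\square$

### 3.2 Derivatives of the Loss

Fix $n$ and put $\varepsilon=n^{-2}$. Let $\mu=\sum\mu_i\delta_{x_i}$ have $N\le n+1$ atoms in $\mathcal X$, and let $\theta\in B$. As a device for the proofs, define

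$$W_\varepsilon(\mu,\theta)=\mu\phi+\int\psi\,r_\theta\,d\mathbb Q-\min_z\Big\{\sum_i\mu_iz_i+\int h\,r_\theta\,d\mathbb Q\Big\}.$$

Modulo constant vectors, the expression in braces is coercive and has the positive definite Hessian $v\mapsto\int[v]^2r_\theta\,d\nu$. Its minimizer $z$, normalized by $\sum z_i=0$, is therefore a $C^1$ function of $\theta$ and of the positive weights. It is characterized by

$$\int\gamma_i\,r_\theta\,d\mathbb Q=\mu_i.\tag{11}$$

Let $\pi$ be the law of $(x_i,\nabla\psi(y))$ under $\gamma_i(y)r_\theta(y)\mathbb Q(dy)$. It couples $\mu$ and $\mathbb P_\theta$. We have $h(y)\ge x_i\cdot y-z_i$ for each $i$, and $h=\langle x\cdot y-z\rangle-\varepsilon\sum\gamma_i\log\gamma_i$. By (1), it follows that

$$W_\varepsilon(\mu,\theta)\le W(\mu,\theta)\le\int D_\phi\,d\pi\le W_\varepsilon(\mu,\theta)+\varepsilon\log N.\tag{12}$$

**Lemma 3.2** (Linear response). *Let $\phi$ be admissible. Put*

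$$\delta=W_2(\mu,\mathbb P)+|\theta|+\frac1n,\qquad\beta=\frac1{16(d+3)},\qquad e_i=\nabla_\theta z_i-u(x_i).$$

1. *At $\theta=0$, we have $\nabla_\theta W_\varepsilon=-\mu u+\int D_u\,d\pi$.*
2. *For every even $\kappa\geq 2$, each component of $e$ satisfies $\|e\|_\kappa\le C_\kappa\delta^\beta$.*
3. *We have $|\nabla^2_\theta W_\varepsilon(\mu,\theta)-G|\le\eta(\delta)$, where $\eta$ is a fixed bounded nondecreasing function with $\eta(0+)=0$. The matrix $G$ is symmetric and positive definite.*

*Proof.* For 1., the envelope theorem gives

$$\nabla_\theta W_\varepsilon=\int(\psi-h)\,\nabla_\theta r_\theta\,d\mathbb Q.\tag{13}$$

At $\theta=0$, equations (4) and (8) turn this into $\int\nabla u(x')(x'-x)\,d\pi$. This equals $-\mu u+\int D_u\,d\pi$ because $\mathbb Pu=0$.

For 2., differentiate (11) in $\theta$. For every $v\in\mathbb R^N$,

$$\int[\nabla_\theta z][v]\,r_\theta\,d\nu=\int\langle v\rangle\,\nabla_\theta r_\theta\,d\mathbb Q.\tag{14}$$

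Write $x'=\nabla\psi(y)$ and $[u]=u(x_i)-u(x_j)$. Applying (4) to $\langle v\rangle$ gives

$$\int[e][v]\,r_\theta\,d\nu=\int\langle v\rangle\big(\nabla_\theta r_\theta-s(x')\big)\,d\mathbb Q+\int[v]\big(\nabla u(x')[x]-r_\theta[u]\big)\,d\nu.$$

The function $\nabla_\theta r_\theta-s(x')$ has mean zero and is bounded by $C|\theta|$. By (3) and (8), the first term is at most $C|\theta|V(v)$ in size. Hence Lemma 3.1 applies with

$$\omega=C|\theta|+\operatorname{Lip}(\nabla u)\,\max\{|x_i-x'|,|x_j-x'|\}.\tag{15}$$

If $u$ is affine, this proves 2. Assume now that $\phi$ is strongly convex.

Call $(i,y)$ *active* if $\gamma_i(y)\ge e^{-n}$. We claim that every active pair satisfies

$$|x_i-x'|\le C\delta^\beta(1+|y|).\tag{16}$$

Put $\tau=\delta^{4\beta}$. We may assume that $\tau$ is small, since otherwise (16) is trivial. Because $W_2^2(\mathbb P,\mathbb P_\theta)\le C|\theta|$, strong convexity, (6) and (12) show that $\pi$ has mean squared displacement at most $C\delta^{1/4}=C\tau^{d+3}$.

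Draw $(j,\tilde y)$ from $\gamma_jr_\theta\mathbb Q$ and put $\tilde x=\nabla\psi(\tilde y)$. With probability at least $c\tau^d$, the point $\tilde x$ lies within $\tau$ of $(x_i+x')/2$. Each of the following events has probability at most $C\tau^{d+1}$:

- $|x_j-\tilde x|>\tau$, by Markov's inequality;
- $|\tilde y|>\tau^{-1/2}$, by the tails of $\mathbb Q$;
- $(j,\tilde y)$ is not active, since this has probability at most $Ne^{-n}$.

We can therefore choose $(j,\tilde y)$ with $\tilde x$ that close to the midpoint and with none of the three events occurring. Then $x_i-x_j$ differs from $\tilde x-x'$ by at most $3\tau$. Both pairs are active, so

$$-\frac2n\le\varepsilon\log\frac{\gamma_i(y)\gamma_j(\tilde y)}{\gamma_j(y)\gamma_i(\tilde y)}=(x_i-x_j)\cdot(y-\tilde y)\le-c|\tilde x-x'|^2+3\tau\big(|y|+\tau^{-1/2}\big).$$

Since $1/n\le\tau$ and $|x_i-x'|\le2|\tilde x-x'|+2\tau$, this proves (16).

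The triples in which $(i,y)$ or $(j,y)$ is not active have $\nu$-mass at most $Nn^2e^{-n}$, and $\omega$ is bounded. Thus (15), (16) and Lemma 3.1.1 give $\int\omega^\kappa\ell^2\,d\nu\le C_\kappa\delta^{\beta\kappa}$. Lemma 3.1.2 proves 2.

For 3., differentiate (13):

$$\nabla_\theta^2W_\varepsilon=\int(\psi-h)\,\nabla_\theta^2r_\theta\,d\mathbb Q+\int\nabla_\theta r_\theta\,\langle\nabla_\theta z\rangle^\top d\mathbb Q.\tag{17}$$

Both derivatives of $r_\theta$ are bounded and have mean zero. By (3), the first term is at most $C\,\mathbb Q|\nabla\psi-\nabla h|\le C\int|x-x'|\,d\pi$ in size. The second differs from $G$ by at most

$$C\Big(|\theta|+\|e\|_2+\int|x-x'|\,d\pi\Big).$$

These quantities are bounded, and they tend to zero with $\delta$ by part 2, (6), (7) and (12).

Finally, take $\theta=0$ and let $\delta\to0$. The matrix $G$ is a limit of Hessians, so it is symmetric. For $a\ne0$, put $v=a\cdot\nabla_\theta z$. Lemma 3.1.1, Cauchy–Schwarz and (14) give

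$$\|v\|_1^2\le C\int[v]^2\,d\nu\longrightarrow C\,a^\top Ga.$$

By part 2, $\|v\|_1\to\min_t\mathbb P|a\cdot u-t|$. This limit is positive, since otherwise (4) would force $a\cdot s=0$. $\square$

### 3.3 The Central Limit Theorem

**Theorem 3.3** (Limit law in every dimension). *Let $\phi$ be admissible and $d\ge1$. There are deterministic vectors $b_n$ such that every RW estimator satisfies*

$$\hat\theta_n=b_n+G^{-1}\mathbb P_nu+o_P(n^{-1/2}).$$

*In particular,*

$$\sqrt n\,(\hat\theta_n-b_n)\Rightarrow N(0,\Sigma_\phi),\qquad\Sigma_\phi=G^{-1}\,\mathbb P(uu^\top)\,G^{-1}.$$

*Moreover, $|b_n|\le C\big(\mathbb EW_{D_\phi}(\mathbb P_n,\mathbb P)+1/n\big)$. One may take $b_n=0$ if $u$ is affine, or if $\nabla\phi$ is Lipschitz and $d\le3$.*

*Proof.* **Step 1: the shift.** Let $f_n(\theta)=\mathbb EW_\varepsilon(\mathbb P_n,\theta)$. By Lemma 3.2.3, there is a fixed ball $B'\subset B$ around zero on which $\nabla^2f_n\succeq G/2$ for large $n$. By Lemma 3.2.1,

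$$\nabla f_n(0)=R_n:=\mathbb E\int D_u\,d\pi.$$

Assumption (A3) gives $|D_u|\le CD_\phi$. By (12) and (6),

$$|R_n|\le C\big(\mathbb EW(\mathbb P_n,0)+1/n\big)=O(n^{-c}).$$

So for large $n$, $f_n$ has a unique minimizer $b_n$ on $B'$, which is interior, and

$$b_n=-(G+o(1))^{-1}R_n.\tag{18}$$

This proves the bound on $b_n$. If $u$ is affine, then $R_n=0$. If $\nabla\phi$ is Lipschitz and $d\le3$, then $W(\mathbb P_n,0)\le CW_2^2(\mathbb P_n,\mathbb P)$ and $b_n=o(n^{-1/2})$.

**Step 2: the gradient.** Put

$$F(\mu)=\nabla_\theta W_\varepsilon(\mu,b_n)+\mu u.$$

Then $\mathbb EF(\mathbb P_n)=0$. We show that $\mathbb E|F(\mathbb P_n)|^2=o(1/n)$.

Let $\mathbb P_n'$ be obtained by replacing $X_1$ with an independent copy $X_1'$. Put $\mu_t=(1-t)\mathbb P_n+t\mathbb P_n'$.

The function $F(\mu_t)$ is continuous on $[0,1]$. To see this at the endpoints, normalize the vector $(e^{-z_i/\varepsilon})_i$ to lie in the simplex. The map (11) from this vector to the weights extends continuously to the closed simplex. It is a bijection of each open face, hence a homeomorphism. The right side of (13) is continuous in the normalized vector.

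For $0<t<1$, the envelope theorem shows that the derivative of $W_\varepsilon$ in the weight $\mu_i$ is $\phi(x_i)-z_i$, up to a constant independent of $i$. Differentiating in $\theta$ gives

$$\frac d{dt}F(\mu_t)=\frac{e_{X_1}-e_{X_1'}}n.$$

These two atoms have weights $(1-t)/n$ and $t/n$. Along the whole path, $\delta$ is at most

$$\delta_*=W_2(\mathbb P_n,\mathbb P)+W_2(\mathbb P_n',\mathbb P)+|b_n|+1/n.$$

Lemma 3.2.2 therefore gives

$$|F(\mathbb P_n)-F(\mathbb P_n')|\le C_\kappa\,n^{-1+1/\kappa}\,\delta_*^\beta\int_0^1\big(t^{-1/\kappa}+(1-t)^{-1/\kappa}\big)\,dt.$$

By the Efron–Stein inequality,

$$n\,\mathbb E|F(\mathbb P_n)|^2\le C_\kappa\,n^{2/\kappa}\,\mathbb E\delta_*^{2\beta}.$$

Now $\mathbb E\delta_*^{2\beta}=O(n^{-c})$, with $c$ independent of $\kappa$. Choosing $\kappa>2/c$ proves

$$\nabla_\theta W_\varepsilon(\mathbb P_n,b_n)=-\mathbb P_nu+o_P(n^{-1/2}).\tag{19}$$

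**Step 3: the estimator.** We have $W(\mathbb P_n,\hat\theta_n)\le W(\mathbb P_n,0)+o_P(1)\to0$ in probability. By (7), $\mathbb P_{\hat\theta_n}$ converges weakly to $\mathbb P$ in probability. Compactness and identifiability give $\hat\theta_n\to0$ in probability.

With probability tending to one, $\nabla_\theta^2W_\varepsilon(\mathbb P_n,\cdot)\succeq G/2$ on $B'$. By (19), the minimizer $\tilde\theta_n$ of $W_\varepsilon(\mathbb P_n,\cdot)$ on $B'$ lies within $O_P(n^{-1/2})$ of $b_n$. Lemma 3.2.3 and (19) then give

$$\tilde\theta_n-b_n=G^{-1}\mathbb P_nu+o_P(n^{-1/2}).$$

By (12), $W_\varepsilon(\mathbb P_n,\hat\theta_n)\le W_\varepsilon(\mathbb P_n,\tilde\theta_n)+o_P(1/n)$. Strong convexity yields $\hat\theta_n-\tilde\theta_n=o_P(n^{-1/2})$. $\square$

The shift cannot be omitted, and the bound on it is sharp.

**Proposition 3.4** (The Wasserstein estimator can be slow). *Let $d\ge5$ and $\phi=|x|^2/2$. There is a smooth one-parameter model on the unit ball for which $|b_n|\asymp n^{-2/d}$. In particular, $\sqrt n\,|\hat\theta_n|\to\infty$ in probability.*

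*Proof.* Let $a>0$ be small. Choose a smooth positive density $p$ with $\mathbb P|x|^4\le a^4$ that dominates half the uniform density on $\{|x|\le a/2\}$.

Choose a smooth radial function $u$ with $\mathbb Pu=0$. Require its radial profile to satisfy $u'(t)=t$ for $t\le a$, $u'\ge0$ and $u''\ge-8a$ everywhere, and $u'=0$ near $t=1$. Put $s=L_\phi u$ and $\rho_\theta=1+\theta s$ for small $|\theta|$.

The function $u+4a|x|^2$ is convex, and its Hessian dominates the identity on $\{|x|\le a\}$. Hence

$$D_u(x,x')\ge\tfrac12\min\{|x-x'|,a/2\}^2\,\mathbf 1_{\{|x'|\le a/2\}}-4a|x-x'|^2.$$

The balls of radius $(a/2)(2n)^{-1/d}$ around the observations cover at most half of $\{|x'|\le a/2\}$. This bounds the integral of the first term from below. For the second term, use (12) and (2). We obtain

$$R_n\ge(c_d-C_da)\,a^2n^{-2/d}-O(n^{-2}\log n),$$

where $c_d$ and $C_d$ depend only on $d$. Take $a<c_d/(2C_d)$ and use (18). The upper bound follows from Theorem 3.3 and (2). $\square$

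## 4 Choice of the Potential

### 4.1 Attaining the Cramér–Rao Bound

**Theorem 4.1** (Efficiency criterion). *For every admissible potential, $\Sigma_\phi\succeq\mathcal I^{-1}$. Equality holds if and only if $u=As$ for some matrix $A$, that is, if $L_\phi^{-1}$ maps the span of the scores into itself. In that case $A=G\mathcal I^{-1}$.*

*Proof.* Since $G=\mathbb P(us^\top)$ is symmetric,

$$\Sigma_\phi-\mathcal I^{-1}=\operatorname{Cov}_{\mathbb P}\big(G^{-1}u-\mathcal I^{-1}s\big).$$

This vanishes exactly when $u=G\mathcal I^{-1}s$. If $u=As$, then $G=A\mathcal I$, so this condition holds. $\square$

**Remark 2.** Suppose $k=1$ and $s$ has a strict local maximum in $\Omega$ at which $s<0$. Then no admissible potential is efficient. Indeed, suppose $u=\lambda s$ with $\lambda>0$. Take $t$ slightly below the maximum, and test $L_\phi u=s$ against the function equal to $(s-t)_+$ near that point and zero elsewhere. The left side of (4) is nonnegative, while the right side is negative.

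For natural exponential families, the criterion can be solved completely.

**Theorem 4.2** (Existence and uniqueness of the efficient potential).

1. *Suppose the score is affine in $x$. Then the moment potential $\phi_{\mathbb P}$ is admissible, and in every dimension its RW estimator satisfies*
$$\hat\theta_n=\mathcal I^{-1}\mathbb P_ns+o_P(n^{-1/2}),\qquad\sqrt n\,\hat\theta_n\Rightarrow N(0,\mathcal I^{-1}).$$
2. *Suppose $k=d$ and $\rho_\theta(x)\propto e^{\theta\cdot x}$. An admissible $\phi$ has $\Sigma_\phi=\mathcal I^{-1}$ if and only if, in suitable linear coordinates,*
$$\mathbb P=\mathbb P^1\otimes\dots\otimes\mathbb P^J,\qquad\phi(x)=\sum_{j=1}^J\lambda_j\,\phi_{\mathbb P^j}(x^j)+\text{an affine function},$$
*for some $J\ge1$ and $\lambda_j>0$. In particular, if $\mathbb P$ has no nontrivial product decomposition, the efficient Bregman cost is unique up to scale. The Wasserstein-$L^2$ loss is never efficient for these families.*

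*Proof.* Translate so that $\mathbb Px=0$.

For 1., Theorem 2.1 gives $\mathcal Y=\mathbb R^d$ and $q=e^{-\psi}$. This density is log-concave with a Lipschitz logarithm, so (A1) holds. Integration by parts gives

$$\int\nabla f\,d\mathbb Q=\int f\,\nabla\psi\,d\mathbb Q.\tag{20}$$

The score is centered, hence linear. Thus (20) shows that $u=s$ solves (4). So $u$ is affine and $G=\mathcal I$. Theorem 3.3 applies with $b_n=0$.

For 2., suppose $\phi$ has the stated form. Then (A1) holds as before, and applying (20) in each block shows that $u=(\lambda_jx^j)_j$ solves (4). Theorem 4.1 gives efficiency.

Conversely, suppose $\Sigma_\phi=\mathcal I^{-1}$. Change coordinates so that $\mathcal I$ is the identity. By Theorem 4.1, $u=Gx$. Equation (4) then says that

$$G\,\nabla(q\mathbf 1_{\mathcal Y})=-q\mathbf 1_{\mathcal Y}\,\nabla\psi$$

in the sense of distributions on $\mathbb R^d$. If $\mathcal Y$ were bounded, $q\mathbf 1_{\mathcal Y}$ would be Lipschitz. This is impossible, because $q$ is then bounded below on $\mathcal Y$. In particular, the quadratic potential is excluded.

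Hence $\mathcal Y=\mathbb R^d$, and $U=-\log q$ satisfies $\nabla\psi=G\nabla U$. The matrices $G$, $\nabla^2U$ and $G\nabla^2U$ are all symmetric, so $\nabla^2U$ commutes with $G$. It is therefore block diagonal along the eigenspaces of $G$. Denote the eigenvalues by $\lambda_j$ and their multiplicities by $d_j$. Then

$$U=\sum_jU_j(y^j),\qquad\psi=\sum_j\lambda_jU_j(y^j)+\text{const},\qquad\int e^{-U_j}=1.$$

Both $\mathbb Q$ and $\mathbb P=(\nabla\psi)_\#\mathbb Q$ are thus products. The convex function $t\mapsto U_j(\lambda_jt)-d_j\log\lambda_j$ solves the problem of Theorem 2.1 for $\mathbb P^j$. Taking conjugates gives the stated form of $\phi$. $\square$

### 4.2 RWGAN Training

The moment potential also satisfies an exact identity for finite samples. The identity extends beyond exponential families when the loss is computed on the scores.

**Theorem 4.3** (Gradient computation). *Let $\mu$ be any finitely supported distribution on $\mathcal X$.*

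1. *If $s$ is affine and $\phi=\phi_{\mathbb P}$, then*
$$\nabla_\theta W_{D_\phi}(\mu,\mathbb P_\theta)\big|_{\theta=0}=-\nabla_\theta\int\log\rho_\theta\,d\mu\,\Big|_{\theta=0}.$$
2. *For a general model, suppose $s_\#\mathbb P$ has a density on $\mathbb R^k$, and let $\phi$ be its moment potential. If $\phi\circ s$ is finite on the atoms of $\mu$, the same identity holds for the loss $W_{D_\phi}(s_\#\mu,s_\#\mathbb P_\theta)$.*

*Proof.* For 1., we have $u=s$ and $D_u=0$. Lemma 3.2 gives

$$|W_\varepsilon(\mu,\theta)-W_\varepsilon(\mu,0)+\theta\cdot\mu s|\le C|\theta|^2\tag{21}$$

for $\theta\in B$ and all large $n$. Keep $\mu$ fixed and let $n\to\infty$. By (12), the same bound holds for $W$.

For 2., let $\psi$ be given by Theorem 2.1 for $s_\#\mathbb P$. Since this distribution has a density, $\nabla\phi$ exists almost everywhere for it and maps it to $\mathbb Q=e^{-\psi}dy$. Thus (1) holds with atoms $s(x_i)$ and

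$$r_\theta(y)=\mathbb E_{\mathbb P}[\rho_\theta\mid s=\nabla\psi(y)].$$

This function obeys the same bounds as $\rho_\theta$, and $\nabla_\theta r_\theta|_{\theta=0}=\nabla\psi$. Condition (A1) holds, and (20) is equation (4) with $u$ equal to the identity map.

By (13) and (20), the gradient of $W_\varepsilon$ at zero is $-\mu s$. In (15) we have $\omega=C|\theta|$, so Lemma 3.1 bounds (17) uniformly in $\varepsilon$. These steps use no smoothness of $\phi$. Hence (21) holds again, and we conclude as before. $\square$

Theorem 4.3 may be applied at the current parameter, so the selection rule needs no knowledge of the true one.

---

**Algorithm 1** RWGAN with the moment potential.

**Require:** an initial parameter $\theta_1$ and step sizes $\alpha_t$.

For $t=1,2,\dots$:

1. Set $\phi_t$ equal to the moment potential of $\mathbb P_{\theta_t}$.
2. Draw a minibatch with empirical distribution $\mu_t$.
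3. Set $\theta_{t+1}=\theta_t-\alpha_t\nabla_\theta W_{D_{\phi_t}}(\mu_t,\mathbb P_\theta)|_{\theta=\theta_t}$.

---

For a natural exponential family, Algorithm 1 is exactly stochastic gradient ascent on the log-likelihood. Its gradients are unbiased for every batch size. With the full sample as the batch, its only fixed point is the MLE. We make no claim about the computational cost of step 1.

### 4.3 Removing the Shift

For general models, the potential can still remove the slow rate of Proposition 3.4. The idea is to make it nearly piecewise affine.

**Theorem 4.4** (Parametric rate in every dimension). *Let $\phi$ be regular and admissible. There is a deterministic sequence of regular potentials $\phi_n$, converging uniformly to $\phi$, whose RW estimators satisfy*

$$\sqrt n\,\hat\theta_n\Rightarrow N(0,\Sigma_\phi).$$

*In particular, they attain the Cramér–Rao bound whenever $\phi$ satisfies the criterion of Theorem 4.1.*

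*Proof.* Let $\xi_1,\xi_2,\dots$ be distinct and dense in $\Omega$, and put $y_i=\nabla\phi(\xi_i)$. Define

$$\phi^m(x)=\max_{i\le m}\{y_i\cdot x-\psi(y_i)\},\qquad t_m=\|\phi-\phi^m\|_\infty.$$

Let $C_i$ be the cell on which the index $i$ attains the maximum, and let $i(x)$ be the index of the cell containing $x$. Each cell has nonempty interior and diameter at most $C\sqrt{t_m}$, and $t_m\to0$. The loss $W^m$ associated with $\phi^m$ is well defined, since $\nabla\phi^m$ exists almost everywhere.

**Step 1: fixed $m$.** Put $w(\theta)=(\mathbb P_\theta(C_i))_i$, $\hat w=(\mathbb P_n(C_i))_i$ and $J=\nabla w(0)$. The functions $(\rho_\theta-1)/|\theta|$, $\theta\ne0$, form a relatively compact subset of $C(\mathcal X)$ whose closure does not contain zero. Hence, for large $m$,

$$|w(\theta)-w(0)|\ge c_m|\theta|\qquad\text{on }\Theta.\tag{22}$$

For $z\in\mathbb R^m$, define

$$g_z(x)=\max_i\{y_i\cdot x-\psi(y_i)-z_i\}-\phi^m(x)+z_{i(x)},\qquad K_n(z)=\mathbb P_ng_z.$$

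Kantorovich duality gives $W^m(\mathbb P_n,\theta)=K_n^*(\hat w-w(\theta))$.

The function $K(z)=\mathbb Pg_z$ has a Lipschitz gradient, and $K(0)=0$, $\nabla K(0)=0$. Since all cells have positive mass, $K$ is $C^2$ near zero [20]. Its Hessian $\Lambda$ at zero is given by

$$v^\top\Lambda v=\sum_{i<j}\frac{(v_i-v_j)^2}{|y_i-y_j|}\int_{C_i\cap C_j}p\,d\mathcal H^{d-1}.$$

The adjacency graph of the cells is connected, so $\Lambda$ is positive definite modulo constants.

We have $0\le g_z\le2|z|$ and $\mathbb P(g_z\ne0)\le C_m|z|$. For fixed $z$, the variance of $nK_n(z/\sqrt n)$ therefore tends to zero, and

$$nK_n(z/\sqrt n)\to\tfrac12z^\top\Lambda z$$

in probability. By convexity, this convergence is locally uniform [25]. The conjugates then converge locally uniformly on vectors $\zeta$ with zero sum:

$$nK_n^*(\zeta/\sqrt n)\to\tfrac12\zeta^\top\Lambda^+\zeta,$$

where $\Lambda^+$ is the pseudoinverse.

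Let $Z_n=\sqrt n(\hat w-w(0))$, and let $\hat\theta_n$ minimize $W^m(\mathbb P_n,\cdot)$ up to $o_P(1/n)$. Comparison with $\theta=0$ gives $nW^m(\mathbb P_n,\hat\theta_n)=O_P(1)$. Convexity of $K_n^*$ and (22) then give $\sqrt n\,\hat\theta_n=O_P(1)$. Uniformly for bounded $t$,

$$nW^m(\mathbb P_n,t/\sqrt n)=\tfrac12(Z_n-Jt)^\top\Lambda^+(Z_n-Jt)+o_P(1).$$

Consequently,

$$\hat\theta_n=G_m^{-1}\,\mathbb P_nu^m+o_P(n^{-1/2}).\tag{23}$$

Here $u^m(x)$ is row $i(x)$ of $\Lambda^+J$, centered under $\mathbb P$, and $G_m=J^\top\Lambda^+J=\mathbb P(s(u^m)^\top)$.

**Step 2: $u^m\to u$ in $L^2(\mathbb P)$.** Use Section 3.1 with $(\Omega,\mathbb P)$ in place of $(\mathcal Y,\mathbb Q)$, with the points $y_i$, and with $z_i=\psi(y_i)$ and $r=1$. Then $\gamma_i(x)$ is proportional to $e^{-D_\phi(x,\xi_i)/\varepsilon}$. Let $v^\varepsilon$ solve

$$\int[v^\varepsilon][v]\,d\nu=\int\langle v\rangle s\,d\mathbb P\qquad\text{for all }v\in\mathbb R^m.$$

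Up to a constant, a log-sum-exp is the expected maximum after adding independent Gumbel variables. The matrix on the left is therefore $\mathbb E\nabla^2K(-\varepsilon\Gamma)$, where $\Gamma$ has independent standard Gumbel coordinates. It tends to $\Lambda$ as $\varepsilon\to0$. The right side tends to $J^\top v$. Hence $v^\varepsilon\to\Lambda^+J$ modulo constants.

By (4), the right side also equals $\int\nabla u\,(\nabla^2\phi)^{-1}\nabla\langle v\rangle\,d\mathbb P$. Integrating along the segment from $\xi_j$ to $\xi_i$ gives

$$\big|\nabla u(x)\nabla^2\phi(x)^{-1}(y_i-y_j)-u(\xi_i)+u(\xi_j)\big|\le\omega\,|y_i-y_j|,$$

with $\omega=C\max\{|x-\xi_i|,|x-\xi_j|\}$. By (8), Lemma 3.1 applies to $e_i=v_i^\varepsilon-u(\xi_i)$ with this $\omega$.

If $D_\phi(x,\xi_i)>2t_m$, then $\gamma_i(x)\le e^{-t_m/\varepsilon}$. Otherwise $|x-\xi_i|\le C\sqrt{t_m}$. Therefore $\limsup_{\varepsilon\to0}\int\omega^2\ell^2\,d\nu\le Ct_m$. Lemma 3.1 with $\kappa=2$ gives

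$$\mathbb P|u^m-u|^2\le Ct_m.$$

The limiting covariance in (23) thus converges to $\Sigma_\phi$ as $m\to\infty$.

**Step 3: smoothing.** The potential

$$\phi^{m,\varepsilon}(x)=\varepsilon\log\sum_{i\le m}e^{(y_i\cdot x-\psi(y_i))/\varepsilon}+\varepsilon|x|^2$$

is regular. Uniformly in $\mu$ and $\theta$, its loss differs from $W^m$ by at most

$$2\|\phi^{m,\varepsilon}-\phi^m\|_\infty+C\,\mathbb P|\nabla\phi^{m,\varepsilon}-\nabla\phi^m|.$$

Choose $\varepsilon(m,n)$ so that this is at most $n^{-2}$. Then (23) holds for the RW estimator of $\phi^{m,\varepsilon(m,n)}$.

Finally, let $\phi_n=\phi^{m_n,\varepsilon(m_n,n)}$. If $m_n\to\infty$ slowly enough, a diagonal argument gives the claim. The permitted growth of $m_n$ depends on the model and the true parameter. $\square$

## 5 Conclusion

For smooth models on a convex body, the minimum RW estimator has a Gaussian limit in every dimension after a deterministic shift. The freedom to choose the potential gives a provable gain over the Wasserstein-$L^2$ loss. It restores the parametric rate where that loss loses it. For natural exponential families, it attains the Cramér–Rao bound, which that loss never does in this setting.

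These results concern well-specified models with a common compact support and exact minimization of the loss. Moving supports, misspecification and restricted critics are not covered.
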